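# Distributed Detection in Anonymous Tree Topologies with Byzantines: The Exact Blinding Condition for Identical One-Bit Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary detection in a tree whose nodes make conditionally i.i.d. one-bit decisions and whose fusion center (FC) does not know where each received bit originated. A fixed set of Byzantines, who do not know the hypothesis, may alter the bits that they forward. In a perfect $a$-ary tree, bitwise flipping is known to make a *single* received bit uninformative exactly when the Byzantines cover at least half of the nodes.

We determine when the *entire* received data can be made independent of the hypothesis. Our condition is necessary and sufficient for every finite tree, for arbitrary processing of the forwarded bits, and for every division of the Byzantines into independently randomizing coalitions. It depends on the sensors only through an asymmetry index $\rho\ge1$. The critical covered fraction is $\rho/(1+\rho)$ when the coalitions cover enough nodes on average, and $\lceil\rho\rceil/(1+\lceil\rho\rceil)$ for non-colluding leaves. These fractions equal one half only when $P_d+P_{fa}=1$. In general, deciding whether blinding is possible is NP-complete. When each coalition covers a fixed positive share of a growing tree, we also identify the regimes in which the FC's advantage over guessing is nearly maximal, exponentially small, and zero.

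## I. Introduction

In distributed detection, many nodes observe a common phenomenon and report to a fusion center (FC), which makes the global decision. When the nodes cannot all reach the FC directly, their reports are relayed along a tree. To save energy, the relays may omit source identifiers, so that the FC receives an anonymous collection of decisions.

Such networks are exposed to data falsification by compromised nodes, called Byzantines after [1]. A Byzantine relay controls its own decision and those of all its descendants, and is said to *cover* these nodes. A basic measure of security is the attacking power needed to *blind* the FC, that is, to make the received data useless for detection.

### A. Related Work

Marano, Matta and Tong [2] considered parallel networks in which each node is independently Byzantine and the Byzantines know the true hypothesis. For one-bit reports, their blinding fraction is $\Delta/(1+\Delta)$, where $\Delta=P_d-P_{fa}$. Rawat et al. [3] considered Byzantines who must infer the hypothesis, either alone or by pooling their decisions. Larger alphabets were treated in [4]. In [5], blindness was defined through the whole received vector, but the reports were modeled as i.i.d., so that one report determines the answer.

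The closest work is that of Kailkhura, Brahma, Han and Varshney [6] on anonymous perfect $a$-ary trees. By their Theorem 1, bitwise flipping can make the Kullback–Leibler divergence (KLD) of one received bit vanish if and only if at least half of the nodes are covered. They adopted this per-bit metric for tractability, and they listed arbitrary topologies and collusion in groups as open problems. The sequel [7] treats an FC that knows the origin of each bit, again through per-bit divergences.

When the number of Byzantines is fixed, the anonymous bits are not independent, and a zero per-bit KLD does not imply that the data are useless. Chen and Wang [8] found the optimal test and the error exponents for anonymous parallel networks with a fixed number of Byzantines. A zero exponent does not imply useless data either. To our knowledge, the condition for the full data to be independent of the hypothesis has not been determined for a fixed number of Byzantines, even in a parallel network.

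### B. Main Contributions

We keep the identical one-bit sensors, the anonymous FC and the fixed attack configuration of [6, Theorem 1]. The tree and the Byzantines' processing are arbitrary. Let $R$ independently randomizing coalitions cover $m_1,\dots,m_R$ nodes, and let $h$ nodes be uncovered. Define

$$
\lambda_1=\log\frac{P_d}{P_{fa}},\qquad \lambda_0=\log\frac{1-P_{fa}}{1-P_d},\qquad \rho=\frac{\max(\lambda_0,\lambda_1)}{\min(\lambda_0,\lambda_1)},
$$

and

$$
\Phi=\max_{\mathcal P}\sum_{J\in\mathcal P}\min\Big\{\Big\lfloor \frac{n_J}{\rho}\Big\rfloor,\; n_J-|J|+1\Big\},\qquad n_J=\sum_{b\in J}m_b, \tag{1}
$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,R\}$. Our results are the following.

- The received data can be made exactly independent of the hypothesis if and only if $\Phi\ge h$ (Theorem 1). This settles the blinding problem of [6] for arbitrary trees and colluding groups, without the per-bit simplification.
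- We evaluate $\Phi$ in the main special cases. For $\rho=1$, the condition is the 50% rule of [6]. For $\rho>1$, covering half of the nodes never suffices. The general decision problem is NP-complete.
- Under the per-bit metric of [6], we give the exact threshold for arbitrary processing, which can lie below 50% (Theorem 2).
- We bound what the FC can learn below the blinding threshold (Theorem 3). When each coalition covers a fixed positive share of a growing tree, there are transitions at the covered fractions $\Delta/(1+\Delta)$ and $\rho/(1+\rho)$.

Section II describes the model. Section III proves the exact blinding condition, Section IV treats weaker attacks, and Section V concludes.

## II. System Model

### A. Distributed detection in a tree topology

The network is a finite tree rooted at the FC, with $N$ other nodes. Under hypothesis $H_\theta$, $\theta\in\{0,1\}$, the local decisions are independent Bernoulli variables with parameter $p_\theta$, where

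$$0<p_0=P_{fa}<p_1=P_d<1.$$

We write $q_\theta=1-p_\theta$ and $\Delta=p_1-p_0$. Probability and expectation under $H_\theta$ are denoted by $P_\theta$ and $E_\theta$. Note that $\rho=1$ if and only if $p_0q_0=p_1q_1$, that is, $P_d+P_{fa}=1$.

An honest node sends its own decision and all received bits to its parent over an error-free link. The FC has no information about the origin of any bit. Formally, it sees the $N$ bits in uniformly random order, so the number $S$ of ones is a sufficient statistic.

### B. Byzantine attack model

A Byzantine may replace the bits that it should send by any string of the same length. The string may be any randomized function of the bits that it holds. The Byzantines know the model and agree on their strategies in advance, but they do not know $\theta$.

The Byzantines with no Byzantine ancestor are divided into $R\ge1$ *coalitions*. Members of a coalition share their data and randomness. Different coalitions do not communicate, and they randomize independently. Without collusion, each of these Byzantines is a coalition by itself.

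Any other Byzantine belongs to the coalition of its topmost Byzantine ancestor, which could perform its processing for it. Hence several Byzantines may lie on one path.

Coalition $b$ covers $m_b\ge1$ nodes. We put $n=\sum_b m_b$, $h=N-n$ and $t=n/N$. An attack specifies, for each $b$, the number $Y_b\in\{0,\dots,m_b\}$ of ones sent, as a randomized function of the $m_b$ covered decisions. Under $H_\theta$,

$$
S=\mathrm{Bin}(h,p_\theta)+Y_1+\dots+Y_R, \tag{2}
$$

with independent summands.

In the setting of [6], the perfect $a$-ary tree $T(K,a)$ has $N_k=a^k$ nodes and $B_k$ Byzantines at level $k$, with at most one Byzantine on each path. In that case

$$
R=\sum_{k=1}^K B_k,\qquad n=\sum_{k=1}^K\frac{B_k}{N_k}\sum_{i=k}^K N_i .
$$

### C. Performance metric

For a given attack, let

$$\delta=\tfrac12\sum_s|P_1(S=s)-P_0(S=s)|$$

be the total variation distance between the two laws of $S$. With equal priors, an FC that knows the attack has minimum error probability $(1-\delta)/2$. The FC is *blind* if $\delta=0$, or equivalently, if the KLD of the entire received vector is zero. We denote the minimum of $\delta$ over all attacks by $\delta^*$.

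The per-bit KLD of [6] vanishes as soon as $E_0S=E_1S$, which is a weaker requirement. For example, let $t=1/2$ and let every covered bit be flipped. The two means agree, but the variance of $S$ under $H_\theta$ is $Np_\theta q_\theta$. So this attack does not blind the FC when $\rho>1$.

Complementing all bits and exchanging the hypotheses replaces $(p_0,p_1)$ by $(q_1,q_0)$. This exchanges $\lambda_0$ and $\lambda_1$, and it preserves $\rho$, $\Delta$ and $\delta^*$. **In all proofs we therefore assume $\lambda_1\ge\lambda_0$, so that $\rho=\lambda_1/\lambda_0$.**

## III. Optimal Byzantine Attack

We first express blindness algebraically. Let

$$\phi_r(z)=1-r+rz,\qquad G_{b,\theta}(z)=E_\theta z^{Y_b}.$$

By (2), the generating function of $S$ under $H_\theta$ is $F_\theta=\phi_{p_\theta}^{\,h}\prod_b G_{b,\theta}$. Hence the FC is blind if and only if

$$
\prod_{b=1}^R f_b=g^h,\qquad\text{where}\quad f_b=\frac{G_{b,0}}{G_{b,1}},\quad g=\frac{\phi_{p_1}}{\phi_{p_0}}. \tag{3}
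$$

The rational function $g$ has one zero, $\zeta_1=-q_1/p_1$, and one pole, $\zeta_0=-q_0/p_0$. It satisfies $g(1)=1$ and $g(\infty)=e^{\lambda_1}$.

Every string of $m_b$ decisions has likelihood ratio between $e^{-m_b\lambda_0}$ and $e^{m_b\lambda_1}$. Averaging over the strings gives, for every strategy and every $y$,

$$
e^{-m_b\lambda_0}P_0(Y_b=y)\le P_1(Y_b=y)\le e^{m_b\lambda_1}P_0(Y_b=y). \tag{4}
$$

**Lemma 1.** *If some attack blinds the FC, then $\Phi\ge h$.*

*Proof.* By (4), the polynomials $G_{b,0}$ and $G_{b,1}$ have the same degree, which is at most $m_b$. Comparing their leading coefficients gives

$$
0<f_b(\infty)\le e^{m_b\lambda_0}. \tag{5}
$$

Write each $f_b$ in lowest terms and count complex zeros and poles with multiplicity. Then $f_b$ has at most $m_b$ zeros, and $f_b(1)=1$.

By (3), at each point $w\notin\{\zeta_0,\zeta_1\}$ the functions $f_1,\dots,f_R$ have in total as many zeros as poles. Match these zeros and poles in pairs. For each pair, draw an edge between the coalition that owns the zero and the coalition that owns the pole. Let $\mathcal P$ be the partition into connected components of the resulting multigraph.

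For $J\in\mathcal P$, the product $\prod_{b\in J}f_b$ has no zero or pole outside $\{\zeta_0,\zeta_1\}$. It is finite and nonzero at infinity, and it equals $1$ at $z=1$. Therefore

$$\prod_{b\in J}f_b=g^{k_J}$$

for some integer $k_J$, and (3) gives $\sum_J k_J=h$.

Evaluating at infinity and using (5), we get $k_J\lambda_1\le n_J\lambda_0$. Thus $k_J\le\lfloor n_J/\rho\rfloor$.

Next, the functions $f_b$ with $b\in J$ have at most $n_J$ zeros in total, of which at least $k_J$ lie at $\zeta_1$. Since $J$ is connected, it contains at least $|J|-1$ edges, and each edge uses a further zero. Thus $k_J\le n_J-|J|+1$.

Summing the smaller of the two bounds over $J$ gives $h\le\Phi$. ∎

To construct a matching attack, we show that a coalition covering $m$ nodes has a log-likelihood budget $m\lambda_0$ that it can divide among its $m$ output bits. This is a comparison of experiments in the sense of Blackwell [9]. Large-sample comparisons were characterized by Mu et al. [10], whereas we need an exact statement for each $m$. The proof uses the classical pairwise transfers of majorization theory [11].

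**Lemma 2.** *Assume $\lambda_1\ge\lambda_0$. Let $k\le m$, and let $p_0\le r_i\le s_i\le p_1$ for $i=1,\dots,k$, with*

$$\sum_{i=1}^k\log\frac{s_i}{r_i}\le m\lambda_0 .$$

*From $m$ local decisions, and without knowing $\theta$, one can generate $k$ bits that are independent under each hypothesis, such that bit $i$ has parameter $s_i$ under $H_0$ and $r_i$ under $H_1$.*

*Proof.* Put $L=\lambda_0+\lambda_1$. For $x\in[0,L]$, call a bit $V$ an *$x$-bit* if

$$
P_0(V=1)=\frac{e^x-1}{e^L-1},\qquad P_1(V=v)=e^{Lv-x}P_0(V=v)\quad(v=0,1).
$$

The first equation is exactly the condition for the second to define a probability distribution. A local decision has likelihood ratios $e^{-\lambda_0}$ and $e^{L-\lambda_0}$, so it is a $\lambda_0$-bit.

*Step 1: spreading two bits.* Let $x,y,x',y'\in[0,L]$ satisfy $x'+y'=x+y$ and $|x'-y'|\ge|x-y|$. We convert an independent $x$-bit and $y$-bit into an independent $x'$-bit and $y'$-bit.

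Let $U$ be the sum of the given bits and $U'$ the sum of the desired bits. Put $\mu_j=P_0(U=j)$ and $\mu'_j=P_0(U'=j)$. For both sums, passing from $H_0$ to $H_1$ multiplies the probability of $j$ by the same factor $e^{Lj-x-y}$. We have

$$
\mu_2=\frac{e^{x+y}-(e^x+e^y)+1}{(e^L-1)^2},\qquad
\mu_0=\frac{e^{2L}-e^L(e^x+e^y)+e^{x+y}}{(e^L-1)^2}.
$$

Hence $\mu_2'=\mu_2-\eta$ and $\mu_0'=\mu_0-e^L\eta$, where

$$\eta=\frac{e^{x'}+e^{y'}-e^x-e^y}{(e^L-1)^2}.$$

Convexity of the exponential gives $\eta\ge0$.

If $U=j\in\{0,2\}$, keep this value with probability $\mu'_j/\mu_j$, and otherwise replace it by $1$. If $U=1$, keep it. Values with $\mu_j=0$ never occur and can be ignored. Under either hypothesis, the result takes the values $0$ and $2$ with the same probabilities as $U'$, so it has the law of $U'$.

The likelihood ratio of the desired pair depends only on its sum. Its conditional law given the sum is therefore the same under both hypotheses. Sampling from this conditional law completes the conversion.

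*Step 2: dividing the budget.* Put $x_i=\log(s_i/r_i)\in[0,\lambda_1]$ for $i\le k$, and $x_i=0$ for $k<i\le m$. Since $\sum_i x_i\le m\lambda_0\le m\lambda_1$, we can choose $y_i\in[x_i,\lambda_1]$ with $\sum_i y_i=m\lambda_0$.

Start from the parameter vector $(\lambda_0,\dots,\lambda_0)$. While it differs from $(y_1,\dots,y_m)$, choose one coordinate below its target and one above its target. Raise the first and lower the second by equal amounts until one of them reaches its target.

Each coordinate always lies between $\lambda_0$ and its target. So the raised coordinate is at least $\lambda_0$, the lowered one is at most $\lambda_0$, and Step 1 applies. After at most $m$ such moves we hold independent $y_i$-bits.

*Step 3: generating the outputs.* Fix $i\le k$ and drop the index. If $r=s$, output a fresh Bernoulli bit with this parameter. Otherwise $0<x\le y\le\lambda_1$. Let $V$ be the $y$-bit and put $u_\theta=P_\theta(V=1)$, so that $0<u_0<u_1<1$. When $V=v$, output $1$ with probability $w_v$, where

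$$
w_0=\frac{su_1-ru_0}{u_1-u_0},\qquad w_1=\frac{r(1-u_0)-s(1-u_1)}{u_1-u_0}.
$$

Substitution shows that the output has parameter $s$ under $H_0$ and $r$ under $H_1$. It remains to check that $0\le w_1\le w_0\le1$.

- We have $w_1\ge0$ because $r/s=e^{-x}\ge e^{-y}=(1-u_1)/(1-u_0)$.
- We have $w_0-w_1=(s-r)/(u_1-u_0)\ge0$.
- We have $w_0\le1$ because $(1-r)/(1-s)\le q_0/q_1=e^{\lambda_0}\le e^{L-y}=u_1/u_0$.

Using independent randomness for each $i$ keeps the outputs independent. ∎

The next lemma divides the work among the coalitions. It is related to bin packing with splittable items and cardinality constraints, where the reduction to forests used in its proof is standard [12].

**Lemma 3.** *Let $m_1,\dots,m_\ell$ be positive integers with sum $\nu$, and let $k$ be an integer with $1\le k\le\nu-\ell+1$. There is a nonnegative $\ell\times k$ matrix in which every column has sum $1$, and row $b$ has sum $km_b/\nu$ and at most $m_b$ nonzero entries.*

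*Proof.* See Appendix A. ∎

We can now prove the main result.

**Theorem 1.** *In the model of Section II, for every finite tree and every set of coalitions, an attack that blinds the FC exists if and only if $\Phi\ge h$, where $\Phi$ is given by (1).*

*Proof.* Necessity is Lemma 1. Suppose that $\Phi\ge h$. Take a maximizing partition $\mathcal P$ and integers $k_J$ with

$$
0\le k_J\le\min\{\lfloor n_J/\rho\rfloor,\;n_J-|J|+1\},\qquad \sum_{J\in\mathcal P}k_J=h .
$$

By (3), it suffices to achieve $\prod_{b\in J}f_b=g^{k_J}$ for each $J$. If $k_J=0$, the coalitions in $J$ send only zeros.

Otherwise, label them $1,\dots,\ell$, and let $(x_{bj})$ be the matrix of Lemma 3 with $\nu=n_J$ and $k=k_J$. For each column $j$, define

$$
r_{b,j}=p_0\exp\Big(\lambda_1\sum_{b'\le b}x_{b'j}\Big),\qquad b=0,\dots,\ell .
$$

Since the column has sum $1$, we have $p_0=r_{0,j}\le r_{1,j}\le\dots\le r_{\ell,j}=p_1$.

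For each $j$ with $x_{bj}>0$, coalition $b$ sends an independent bit with parameter $r_{b,j}$ under $H_0$ and $r_{b-1,j}$ under $H_1$. Its remaining bits are zero. Lemma 2 permits this, because at most $m_b$ such bits are needed and

$$
\sum_j\log\frac{r_{b,j}}{r_{b-1,j}}=\lambda_1\frac{k_Jm_b}{n_J}\le\frac{\lambda_1m_b}{\rho}=m_b\lambda_0 .
$$

The generating functions now telescope in each column:

$$
\prod_{b=1}^{\ell}f_b=\prod_{j=1}^{k_J}\prod_{b=1}^{\ell}\frac{\phi_{r_{b,j}}}{\phi_{r_{b-1,j}}}=\Big(\frac{\phi_{p_1}}{\phi_{p_0}}\Big)^{k_J}=g^{k_J}.
$$

This completes the proof. ∎

The partition is only a plan agreed in advance. Coalitions in the same part do not communicate during the attack. We next evaluate the condition in special cases.

**Corollary 1.** *In the model of Section II, the following hold.*

1. *If $P_d+P_{fa}=1$, blinding is possible if and only if $t\ge1/2$.*
2. *If $R-1\le n(1-1/\rho)$, blinding is possible if and only if*
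$$t\ge\frac{\rho}{1+\rho}=\frac{\max(\lambda_0,\lambda_1)}{\lambda_0+\lambda_1}.$$
*This applies when $R=1$, and when $\rho>1$ and the coalitions cover at least $\rho/(\rho-1)$ nodes on average.*
3. *Suppose that all $m_b$ equal $m$, and put $\xi=1-m(1-1/\rho)$. Then*
$$
\Phi=\begin{cases}\lfloor n/\rho\rfloor,&\xi\le0,\\ (m-1)R+\big\lfloor R/\lceil1/\xi\rceil\big\rfloor,&\xi>0.\end{cases}
$$
*In particular, non-colluding leaves can blind the FC if and only if $t\ge\lceil\rho\rceil/(1+\lceil\rho\rceil)$.*
4. *In every configuration, $t\ge\rho/(1+\rho)$ is necessary and $t\ge\lceil\rho\rceil/(1+\lceil\rho\rceil)$ is sufficient.*

*Proof.* By (1), $\Phi\le\lfloor n/\rho\rfloor$ always holds. This gives the necessity in part 4. The bound is attained by the partition into singletons when $\rho=1$, and by the one-part partition when $n-R+1\ge n/\rho$. This proves parts 1 and 2.

In part 3, the case $\xi\le0$ satisfies the hypothesis of part 2. If $\xi>0$, a part $J$ contributes

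$$(m-1)|J|+\min\{\lfloor\xi|J|\rfloor,1\}$$

to (1). The last term is $1$ if $|J|\ge\lceil1/\xi\rceil$ and $0$ otherwise, which gives the formula. For $m=1$ it becomes $\Phi=\lfloor n/\lceil\rho\rceil\rfloor$.

Finally, coalition $b$ can imitate $m_b$ non-colluding leaves. This gives the sufficiency in part 4. ∎

By part 2, once the covered subtrees are large enough on average, further collusion does not lower the threshold.

The index $\rho$ measures the cost of not knowing the hypothesis. If the Byzantines knew $\theta$, blinding would be possible exactly when $n\ge h$. Necessity holds because $\phi_{p_1}^h$ must divide $\prod_bG_{b,0}$, which has degree at most $n$. For sufficiency, they would send $h$ independent bits with parameter $p_{1-\theta}$ and set the rest to zero.

The next result shows that the optimization over partitions in (1) is hard in general.

**Corollary 2.** *Given a tree, a set of non-colluding Byzantines and a rational value of $\rho$, it is NP-complete to decide whether the FC can be blinded. This holds even for trees of depth two.*

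*Proof.* See Appendix B. ∎

Two numerical examples illustrate these results. First, let $(P_d,P_{fa})=(4/7,1/7)$, so that $\rho=2$. Take one honest leaf and two Byzantine leaves. Each Byzantine sends $0$ when its decision is $1$. When its decision is $0$, the first sends $1$ with probability $1/3$, and the second with probability $2/3$. The three bits have parameters $(\frac17,\frac27,\frac47)$ under $H_0$ and $(\frac47,\frac17,\frac27)$ under $H_1$. Their sum therefore has the same law under both hypotheses.

Second, take $T(2,4)$, which has $N=20$, with $(P_d,P_{fa})=(24/31,3/31)$, so that $\rho=3/2$. Assume no collusion. The configuration $(B_1,B_2)=(2,2)$ covers 60% of the nodes and can blind the FC, since $\Phi=h=8$. The configuration $(0,13)$ covers 65% and cannot, since $\Phi=6$ and $h=7$. Thus the covered fraction alone does not determine whether blinding is possible.

## IV. Attacks Below the Blinding Threshold

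We now ask how much damage the Byzantines can do when $\Phi<h$. The attacks in this section use the idea of Rawat et al. [3] that Byzantines can pool decisions to estimate the hypothesis. A relay can do so without collusion.

Let $\tau_m$ be the total variation distance between the laws of $m$ decisions under $H_0$ and $H_1$. Let $\hat\theta_b$ be the maximum likelihood estimate of $\theta$ from the decisions covered by coalition $b$. Its two error probabilities add up to $1-\tau_{m_b}$. Since $\min(u,v)\le\sqrt{uv}$,

$$
1-\tau_m\le\gamma^m,\qquad \gamma=\sqrt{p_0p_1}+\sqrt{q_0q_1}<1. \tag{6}
$$

Put

$$M=\sum_b m_b\tau_{m_b},\qquad Q=\sum_b m_b^2 .$$

### A. The per-bit metric

**Theorem 2.** *In the model of Section II, the per-bit KLD can be made zero if and only if $M\ge h\Delta$.*

*Proof.* By (2), the per-bit KLD vanishes exactly when

$$\sum_b(E_0Y_b-E_1Y_b)=h\Delta.$$

Since $0\le Y_b\le m_b$, term $b$ is at most $m_b\tau_{m_b}$. This proves necessity.

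Conversely, let coalition $b$ send $\mathrm{Bin}(m_b,u)$ ones if $\hat\theta_b=0$, and none otherwise. The sum is then $uM$, and we take $u=h\Delta/M\le1$. ∎

Under bitwise processing, each covered node acts as a coalition of size one. Then $M=n\Delta$, and we recover [6, Theorem 1].

For $m\ge3$ we have $\tau_m\ge\tau_3>\Delta$. Indeed, $\tau_3=\Delta$ would make it optimal to decide by the first of three bits, although $011$ has a larger likelihood ratio than $100$. Thus every Byzantine that covers at least three nodes contributes strictly more than it can by flipping.

For example, take $T(2,4)$ with $(P_d,P_{fa})=(0.8,0.2)$ and $(B_1,B_2)=(1,4)$. Only 45% of the nodes are covered, yet $M\approx6.82$ exceeds $h\Delta=6.6$.

### B. The entire received data

**Theorem 3.** *Let $0<\epsilon\le1$. There are constants $c,C>0$, depending only on $\epsilon,p_0,p_1$, such that the following hold for every tree and configuration in the model of Section II.*

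1. *If $M\le h\Delta-\epsilon N$, then $\delta^*\ge1-2e^{-cN}$.*
2. *If $M\ge h\Delta+\epsilon N$, then $\delta^*\le C\sqrt{N/Q}$.*
3. *If $n\ge h\Delta+\epsilon N$, then $\delta^*\le6\sum_be^{-cm_b}$.*
4. *If $n\le\rho h-\epsilon N$, then $\delta^*\ge e^{-CN}$.*

We use two known results. The first is Hoeffding's inequality [13]: a sum of independent variables whose ranges have lengths $d_i$ exceeds its mean by $x$ or more with probability at most $\exp(-2x^2/\sum_i d_i^2)$. The same bound holds for the lower tail.

The second is from [14, Theorem 1.1 and Corollary 4.3]: log-concave distributions on the integers are closed under convolution, and a variable $Z$ with such a distribution satisfies $\max_jP(Z=j)\le(\operatorname{Var}Z)^{-1/2}$.

*Proof.* **Part 1.** By (6), there is an $m_0\ge1$ such that $\tau_m\ge1-\epsilon/2$ for all $m>m_0$. Fix an attack. Let $S'$ be the sum of the uncovered decisions and of those $Y_b$ with $m_b\le m_0$. Let $n'$ be the number of nodes covered by the other coalitions. Then $S'\le S\le S'+n'$, and

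$$
E_1S'-(E_0S'+n')\ge h\Delta-M-\frac{\epsilon n'}{2}\ge\frac{\epsilon N}{2}.
$$

Let the FC compare $S$ with the midpoint of $E_1S'$ and $E_0S'+n'$. An error of either type requires a one-sided deviation of $S'$ by at least $\epsilon N/4$. The squared ranges of the summands of $S'$ add up to at most $m_0N$. So each error probability is at most $\exp(-\epsilon^2N/(8m_0))$, and the claim follows.

**Part 2.** The coalitions equalize the means and hide the remaining difference in noise. Put $k_b=\lfloor\epsilon m_b\rfloor$ and

$$Y_b=Z_b+\mathbf 1\{\hat\theta_b=0\}X_b .$$

Here $Z_b$ is uniform on $\{0,\dots,k_b\}$, $X_b\sim\mathrm{Bin}(m_b-k_b,u)$, and both are drawn independently of everything else.

Write $Z=\sum_bZ_b$ and $S=S'+Z$. Since $\sum_b(m_b-k_b)\tau_{m_b}\ge M-\epsilon N\ge h\Delta$, some $u\in[0,1]$ gives $E_0S'=E_1S'$.

By (6), the variance of $\mathbf 1\{\hat\theta_b=0\}X_b$ under either hypothesis is at most $m_b/4+m_b^2\gamma^{m_b}$. Hence $S'$ has variance at most $\kappa N$, where $\kappa=\frac14+\sup_m m\gamma^m$. If $S'_0$ and $S'_1$ are independent and have the two laws of $S'$, then $E|S_0'-S_1'|\le\sqrt{2\kappa N}$.

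The law of $Z$ is log-concave and hence unimodal. So the total variation distance between $Z$ and $Z+1$ equals $\max_jP(Z=j)$. Conditioning on $(S_0',S_1')$ and using the triangle inequality gives

$$
\delta\le\sqrt{2\kappa N}\,\max_jP(Z=j).
$$

Moreover,

$$\operatorname{Var}Z=\frac1{12}\sum_b\big((k_b+1)^2-1\big)\ge\frac{\epsilon^2Q-N}{12}.$$

If $\epsilon^2Q\ge2N$, this is at least $\epsilon^2Q/24$, and so $\delta\le\epsilon^{-1}\sqrt{48\kappa N/Q}$. If $\epsilon^2Q<2N$, the same bound exceeds $1$ and holds trivially.

**Part 3.** We prove that

$$
\delta^*\le2\sum_b\big(\gamma^{m_b}+2e^{-\epsilon^2\Delta m_b/8}\big). \tag{7}
$$

If some $m_b<4/\epsilon$, the right side exceeds $4e^{-1/2}>1$. So assume that every $m_b\ge4/\epsilon$.

Choose nonnegative integers $h_b\le hm_b/n+1$ with sum $h$. Since $h\Delta\le(1-\epsilon)n$,

$$h_b\Delta\le(1-\epsilon)m_b+1\le m_b .$$

Put $d_b=\lfloor h_bp_0-\epsilon m_b/4\rfloor$. Coalition $b$ draws $X_b\sim\mathrm{Bin}(h_b,p_{1-\hat\theta_b})$ and sends $X_b-d_b$ ones, with this number clipped to $[0,m_b]$.

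Compare this with an ideal process that uses $\theta$ in place of $\hat\theta_b$ and does not clip. Its total is

$$\mathrm{Bin}(h,p_\theta)+\mathrm{Bin}(h,p_{1-\theta})-\sum_bd_b,$$

with independent binomials, so its law does not depend on $\theta$.

If the ideal $X_b$ lies within $\epsilon m_b/4$ of its mean, then

$$
0\le X_b-d_b\le h_b\Delta+\frac{\epsilon m_b}{2}+1\le m_b-\frac{\epsilon m_b}{2}+2\le m_b ,
$$

and no clipping is needed. By Hoeffding's inequality and $h_b\le m_b/\Delta$, a larger deviation has probability at most $2e^{-\epsilon^2\Delta m_b/8}$. Also, $P_\theta(\hat\theta_b\ne\theta)\le\gamma^{m_b}$. Coupling the real and ideal processes under each hypothesis and applying the triangle inequality gives (7).

**Part 4.** The hypothesis gives $h\lambda_1-n\lambda_0\ge\epsilon\lambda_0N$. Since $g(\infty)=e^{\lambda_1}$, we can fix $z>1$, depending only on $\epsilon,p_0,p_1$, such that $\log g(z)\ge\lambda_1-\epsilon\lambda_0/2$. By (4), every attack satisfies

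$$
\frac{F_1(z)}{F_0(z)}\ge g(z)^he^{-n\lambda_0}\ge e^{\epsilon\lambda_0N/2}.
$$

Also $F_0(z)\ge1$ and $F_1(z)-F_0(z)\le\delta z^N$. Therefore $\delta\ge(\epsilon\lambda_0/2)z^{-N}$, which is at least $e^{-CN}$ for a suitable $C$. ∎

When $Q/N\to\infty$, parts 1 and 2 show that the threshold of Theorem 2 separates reliable detection from asymptotic blindness. For large coalitions we obtain three regimes.

**Corollary 3.** *Fix $P_d$ and $P_{fa}$. Let $N\to\infty$ with $n/N\to t$, and suppose that each coalition covers at least a fixed positive fraction of the nodes. Then the following hold.*

- *If $t<\Delta/(1+\Delta)$, then $\delta^*$ tends to $1$ exponentially fast in $N$.*
- *If $\Delta/(1+\Delta)<t<\rho/(1+\rho)$, then $\delta^*=e^{-\Theta(N)}$.*
- *If $t>\rho/(1+\rho)$, then $\delta^*=0$ for all large $N$.*

*Proof.* The first claim follows from part 1 of Theorem 3 and $M\le n$. The second follows from parts 3 and 4. In the third case, $R$ is bounded and $t>1/2$. So eventually $n\ge\rho h$ and $n-R+1\ge h$, and the one-part partition gives $\Phi\ge h$. ∎

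This covers, for example, a fixed configuration in the top levels of $T(K,a)$ as $K\to\infty$. Table I lists the thresholds for several sensors. For every row, the per-bit threshold for flipping attacks in [6] is $0.5$.

**Table I. Critical covered fractions.**

| $(P_d,P_{fa})$ | $\rho$ | Asymptotic blinding, large coalitions | Exact blinding, large coalitions | Exact blinding, non-colluding leaves |
|---|---|---|---|---|
| $(0.8,\,0.2)$ | 1 | 0.375 | 0.500 | 0.500 |
| $(0.9,\,0.2)$ | 1.38 | 0.412 | 0.580 | 0.667 |
| $(0.6,\,0.05)$ | 2.87 | 0.355 | 0.742 | 0.750 |
| $(0.5,\,0.01)$ | 5.73 | 0.329 | 0.851 | 0.857 |

## V. Conclusion

For anonymous trees with conditionally i.i.d. one-bit decisions, we found the exact condition under which a fixed set of independently randomizing Byzantine coalitions can blind the FC, and we constructed an attack that meets it. The condition is the 50% rule for symmetric sensors. For all other sensors, more than half of the nodes must be covered, and the sizes of the covered subtrees matter. Large coalitions can nevertheless make the FC's advantage exponentially small while covering less than half of the nodes.

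We have not determined the exact exponent in the middle regime of Corollary 3. Exact blinding conditions for unequal sensors and for larger alphabets are also left open.

## Appendix A

We prove Lemma 3. Put $\beta=k/\nu$. Consider the nonnegative $\ell\times k$ matrices $(x_{bj})$ in which row $b$ has sum $\beta m_b$ and at most $m_b$ nonzero entries. They form a nonempty compact set. Let $\sigma_j$ denote the sum of column $j$.

Choose a matrix that minimizes $\sum_j\sigma_j^2$ and, among the minimizers, has the fewest nonzero entries. Since $\sum_j\sigma_j=k$, it suffices to show that all $\sigma_j$ are equal.

Join row $b$ to column $j$ when $x_{bj}>0$. This bipartite graph is a forest. Otherwise, alternately adding and subtracting a suitable amount along a cycle would remove an entry and preserve all row and column sums.

Call row $b$ *full* if it has $m_b$ nonzero entries. We have the following property:

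$(\ast)$ If $x_{bj}>0$ and $\sigma_{j'}<\sigma_j$, then $x_{bj'}=0$ and row $b$ is full.

If this failed, moving a small amount from $(b,j)$ to $(b,j')$ would be feasible and would decrease the objective. In particular, columns in the same component have equal sums.

Suppose that $\sigma_{\min}<\sigma_{\max}$. Then the forest has at least two components, and hence at most $\ell+k-2\le\nu-1$ edges. So some row $b$ is not full. It has an entry $x_{bj}>\beta$, and $(\ast)$ gives $\sigma_j=\sigma_{\min}$.

Take a row $b'$ with a nonzero entry in a column of sum $\sigma_{\max}$. By $(\ast)$, this row is full, so $b'\ne b$. All its nonzero entries lie in columns of sum $\sigma_{\max}$. Since the row is full, one of these entries, say $y=x_{b'j'}$, satisfies $0<y\le\beta$.

Choose $0<\varepsilon<\min(y,\sigma_{\max}-\sigma_{\min})$. Move all of $y$ from $(b',j')$ to $(b',j)$, and move $y-\varepsilon$ from $(b,j)$ to $(b,j')$. The second move is possible because $x_{bj}>\beta\ge y$.

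Row sums are unchanged, row $b'$ keeps its number of nonzero entries, and row $b$ gains at most one. So the new matrix is feasible. However, $\sigma_j$ rises by $\varepsilon$ and $\sigma_{j'}$ falls by $\varepsilon$, which decreases the objective. This is a contradiction. ∎

## Appendix B

We prove Corollary 2. By Theorem 1, a partition is a certificate that can be checked in polynomial time, so the problem is in NP.

For hardness we use 3-Partition. Its input consists of integers $w_1,\dots,w_{3\ell}$ and $W$, with $W/4<w_b<W/2$ and $\sum_bw_b=\ell W$. The question is whether the $w_b$ can be divided into $\ell$ sets, each of sum $W$. This problem is NP-complete even when the input is written in unary [15].

Given an instance, set

$$\rho=\frac{W}{W-1},\qquad R=3\ell,\qquad m_b=W-w_b,\qquad h=n-2\ell .$$

This value of $\rho$ is realized by $p_0=(2^{W-1}-1)/(2^{2W-1}-1)$ and $p_1=2^Wp_0$. Attach $3\ell$ Byzantines and $h$ honest leaves to the FC, and give Byzantine $b$ exactly $m_b-1$ honest children. The tree has depth two and polynomial size.

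For a set $J$, put $w_J=\sum_{b\in J}w_b$. Then $n_J/\rho=n_J-|J|+w_J/W$, so

$$
\Phi=n-3\ell+\max_{\mathcal P}\#\{J\in\mathcal P:\ w_J\ge W\}.
$$

Hence $\Phi\ge h$ if and only if there are $\ell$ disjoint sets with $w_J\ge W$. Since the total is $\ell W$, this holds exactly when the 3-Partition instance has a solution. ∎
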